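# Unlabeled sensing with prescribed zeros: a Hall-type criterion for unique recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniqueness theorems of homomorphic sensing assume a generic design matrix, and such a matrix has no zero entry. We ask where zeros may be placed. Suppose that $r$ of $m$ linear measurements of a $k$-sparse vector of $\mathbb R^n$ are observed in unknown order. For all $k\le n$ and $r<m$, we show that a generic matrix with a given zero pattern recovers every such vector if and only if every nonempty set $J$ of at most $k$ columns meets at least $|J|+\min\{k,\rho\}+m-r$ rows, where $\rho$ is the rank of those rows. We deduce the exact minimum number of nonzero entries when $k=n$, and show that recognizing the admissible patterns is coNP-complete. A single missing measurement is expensive: $4n$ generic nonzero entries suffice for $r=m=2n$, while $n(n+2)$ are needed for $r=2n$, $m=2n+1$.

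## 1. Introduction

Whether an inverse problem has a unique solution depends on what each measurement can see. A sensor often responds to only a few unknowns, so the design matrix has zeros at known positions. For a linear system $y=Ax$, the effect of these zeros is classical. If the other entries are generic, then $x$ is unique exactly when every set $J$ of columns meets at least $|J|$ rows (Hall, 1935; Edmonds, 1967).

We seek the corresponding statement for *unlabeled sensing* (Unnikrishnan et al., 2018), the motivating example of homomorphic sensing (Tsakiris & Peng, 2019). Here one observes
$$y=SAx,\qquad S\in\mathcal S_{r,m},\quad x\in\mathbb R^n,$$
where $\mathcal S_{r,m}$ is the set of $r\times m$ selection matrices and $S$ is unknown. The measurements are thus shuffled, and
$$d:=m-r$$
of them are lost.

The manuscript (Anonymous, 2020) gives conditions on the set of corruptions that ensure unique recovery of arbitrary or sparse $x$, taking $A$ generic in $\mathbb R^{m\times n}$. Matrices with a prescribed zero form a proper subvariety, so these guarantees do not apply to them. Our question is: *which zero patterns of $A$ allow unique recovery?*

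### 1.1. Earlier results

For a fully generic $A$, the condition $r\ge2n$ suffices (Unnikrishnan et al., 2018; Han et al., 2018). For $k$-sparse vectors, $r\ge 2k$ suffices (Peng & Tsakiris, 2021, Theorem 5).

A few designs with zeros have appeared. Unnikrishnan et al. (2018) sketch one made of $n(n+1)/2$ repeated rows of the identity. Koka et al. (2022) study block-diagonal designs with equal blocks, under shuffles between channels. We know of no criterion for general patterns.

When labels are kept, prescribed zeros are well understood. Hall-type conditions describe the patterns of generator matrices of MDS codes (Dau et al., 2014; Lovett, 2018). In compressed sensing, $O(\log(en/k))$ nonzero entries per column suffice with $O(k\log(en/k))$ rows (Berinde et al., 2008).

### 1.2. Contributions of this paper

- For $r<m$ and every sparsity level, we give a necessary and sufficient condition on the pattern (Theorem 1). The known bounds $r\ge2n$ and $r\ge2k$ are the case with no zeros.
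- For $r=m$, we give separate necessary and sufficient conditions (Theorem 2). They do not coincide, and we leave the exact criterion for this case open.
- We find the sparsest patterns for $r<m$ and $k=n$ (Theorem 3), and a pattern with two nonzero entries per row for $r=m=2n$ (Theorem 4).
- We show that sparse recovery requires heavy columns (Corollary 1), and that testing a pattern is coNP-complete (Corollary 2).

## 2. Theory

We first fix the recovery property (§2.1) and the matrices (§2.2). A construction of ambiguities then suggests a constraint (§2.3), which turns out to be the only one needed when $r<m$ (§2.4).

### 2.1. Which notion of recovery?

Fix $1\le k\le n$. We use the terminology of (Anonymous, 2020).

**Definition 1.** *The property $\text{sparse-hsp}(\mathcal S_{r,m},A)$ holds if $S_1Ax=S_2Ax'$ implies $x=x'$, for all $S_1,S_2\in\mathcal S_{r,m}$ and all $k$-sparse $x,x'$. When $k=n$ we write $\mathrm{hsp}(\mathcal S_{r,m},A)$.*

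The property fails exactly when there is a *collision*: a pair of distinct $k$-sparse vectors $x,x'$ such that $Ax$ and $Ax'$ share at least $m-d$ entries, counted with multiplicity.

### 2.2. Which design matrices?

A *pattern* is a set $\Gamma\subset[m]\times[n]$ of positions allowed to be nonzero. Row $i$ *meets* column $j$ if $(i,j)\in\Gamma$. We use the following notation:

- $N(J)$ is the set of rows meeting some column of $J$.
- $a_i^\top$ is row $i$ of $A$.
- $A_{I,Y}$ is the submatrix with rows $I$ and columns $Y$, and $A_I:=A_{I,[n]}$.
- $\mathbb R^Y$ is the space of vectors supported in $Y$.

For fixed $S_1,S_2$ and fixed sets of $k$ coordinates containing the supports, the implication in Definition 1 is an equality of ranks of two matrices whose entries are integer polynomials in $A$. There are finitely many such choices. Hence the property has a constant truth value on a nonempty Zariski open set of matrices with pattern $\Gamma$. This set contains every matrix whose entries on $\Gamma$ are algebraically independent over $\mathbb Q$. Unless stated otherwise, $A$ is such a matrix, and we call it *generic on $\Gamma$*. The ranks of its submatrices are sizes of maximum matchings in $\Gamma$ (Edmonds, 1967).

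Derivations extend along field extensions in characteristic zero. So for each $(i,j)\in\Gamma$, the derivation $\partial/\partial a_{ij}$ of $\mathbb Q(A)$ extends to a derivation $\partial_{ij}:\mathbb R\to\mathbb R$. We apply it to vectors entrywise.

Define the *nullity* of a set of rows on the columns $Y$ by
$$\nu_Y(I):=|I|-\operatorname{rank}A_{I,Y}.$$
It is nondecreasing in $I$. Call $I$ *$Y$-cyclic* if some linear dependency among the rows of $A_{I,Y}$ has all coefficients nonzero; the empty set counts as cyclic. Every $I$ contains a $Y$-cyclic set of the same nullity, namely the support of a general dependency. We call this set the *core* of $I$.

The next fact belongs to the structure theory of Dulmage & Mendelsohn (1958).

**Lemma 1.** *If $I$ is $Y$-cyclic and $H$ is the set of columns of $Y$ that it meets, then the rows of $A_{I,Y}$ span $\mathbb R^H$.*

*Proof.* Let $h$ be a dependency with no zero coefficient, and let $u\in\mathbb R^Y$ satisfy $A_Iu=0$. For $j\in H$, choose $i\in I$ meeting $j$. Applying $\partial_{ij}$ gives $u_je_i+A_I\partial_{ij}u=0$. Since $\partial_{ij}u\in\mathbb R^Y$, multiplying by $h^\top$ gives $h_iu_j=0$. Thus every such $u$ vanishes on $H$. □

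### 2.3. Which patterns?

Define the *surplus* of a set $J$ of columns by
$$\delta(J):=|N(J)|-|J|-\min\{k,\operatorname{rank}A_{N(J)}\}.$$
The rank is taken over all columns, including those outside $J$. The reason is that coordinates on which two signals agree can still be tuned to make their measurements trade places.

**Proposition 1.** *Let $1\le |J|\le k$. A collision exists in each of the following cases.*

1. *$A$ is generic on $\Gamma$, $d\ge1$, and $\delta(J)\le d-1$.*
2. *$A$ is any real matrix, and its own surplus satisfies $\delta(J)\le d-2$.*

*Proof.* We may assume that the columns in $J$ are independent. Put $N=N(J)$. Choose $X\supset J$ and $I=\{i_1,\dots,i_q\}\subset N$ such that $q=|X|=\min\{k,\operatorname{rank}A_N\}$ and $A_{I,X}$ is invertible. Then $|N\setminus I|=|J|+\delta(J)$.

Choose $D\subset N\setminus I$ of size $\max\{\delta(J)+1,0\}$. At most $|J|-1$ rows of $N$ lie outside $I\cup D$. So some nonzero $z\in\mathbb R^J$ has $Az$ supported in $I\cup D$. Since $A_{I,X}$ is invertible, there is $x\in\mathbb R^X$ with
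$$a_{i_l}^\top x=a_{i_{l-1}}^\top(x+z),\qquad l=2,\dots,q.\tag{1}$$
The vectors $Ax$ and $A(x+z)$ then share at least $m-|D|-1$ entries. This gives a collision if $|D|\le d-1$.

In case 1 it remains to treat $|D|=d\ge1$. Pick $i_0\in D$ and add the equation $l=1$ to (1). The resulting square system is singular only if $A_{\{i_0\},X}A_{I,X}^{-1}\mathbf 1=1$. This cannot hold for generic $A$, because the left side is homogeneous of degree one in row $i_0$. We therefore gain the one further shared entry that is needed.

In case 2 it remains to treat $d=0$. Now $D=\varnothing$, and $z$ is subject to at most $|J|-2$ conditions. We may also require $\sum_{i\in I}a_i^\top z=0$. The two entries left unmatched by (1) are then equal. □

Proposition 1 leads to the following requirement.

> **The Surplus Constraint**
> $$|N(J)|\ \ge\ |J|+\min\{k,\operatorname{rank}A_{N(J)}\}+(m-r)\qquad\text{whenever }1\le|J|\le k.\tag{2}$$

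Equivalently, $\delta(J)\ge d$ for all these $J$.

### 2.4. Recovery guarantees

**Theorem 1.** *Let $r<m$ and let $A$ be generic on $\Gamma$. Then $\text{sparse-hsp}(\mathcal S_{r,m},A)$ holds if and only if (2) holds.*

For the pattern with no zeros, (2) reads $r\ge2k$. Note that only sets of at most $k$ columns are tested, although two $k$-sparse vectors may differ in $2k$ coordinates.

**Theorem 2.** *Let $r=m$ and let $A$ be generic on $\Gamma$.*

1. *If $\text{sparse-hsp}(\mathcal S_{m,m},A)$ holds, then $\delta(J)\ge-1$ whenever $1\le|J|\le k$.*
2. *Suppose that (2) holds, and that there are no three pairwise disjoint nonempty sets of surplus zero with total size at most $k$. Then $\text{sparse-hsp}(\mathcal S_{m,m},A)$ holds.*

The value $-1$ occurs for $m=n=1$. The next example shows that "three" cannot be replaced by "four".

**Example 1.** Let $A\in\mathbb R^{6\times3}$ be block diagonal with blocks $(1,\alpha)^\top$, $(1,\beta)^\top$, $(1,\gamma)^\top$. Up to scaling of columns, this is the generic matrix with its pattern. Every set of columns has surplus zero. Yet $x=(1,\gamma,\alpha\beta)$ and $x'=(\beta\gamma,\alpha,1)$ both produce the measurements
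$$\{1,\ \alpha,\ \alpha\beta,\ \alpha\beta\gamma,\ \beta\gamma,\ \gamma\}.$$

In this example, six homogeneous equations in six unknowns are dependent for every $\alpha,\beta,\gamma$. Counting equations is therefore not enough to prove the theorems. We will show that such dependencies require many disjoint cyclic blocks, and that these blocks force extra surplus.

For $J\subset Y$, put
$$\delta_Y(J):=\nu_Y(N(J))-|J|.$$
If $|Y|\le k$, then $\delta_Y(J)\ge\delta(J)$. The following proposition is proved in Appendix A. There, $w$ is the number of dependencies among the equations of a collision.

**Proposition 2.** *Suppose that (2) holds, with $d\ge0$, and that there is a collision. Then there exist:*

- *column sets $K\subset Y$ with $|Y|\le k$;*
- *pairwise disjoint nonempty sets $T_1,\dots,T_t\subset K$;*
- *$Y$-cyclic row sets $R_l\subset N(T_l)$, where the columns of $Y$ met by $R_l$ are exactly $T_l$;*
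- *an integer $w\ge1$,*

*such that*
$$\delta_Y(K)\le d+w-1,\tag{3}$$
$$2w\le\sum_{l=1}^t\big(|R_l|-2|T_l|+1\big),\tag{4}$$
$$w\le t-2.\tag{5}$$

The extra surplus comes from the next lemma.

**Lemma 2.** *Let $T\subset J\subset Y$ and $R\subset N(J)\setminus N(J\setminus T)$, and suppose that the row space of $A_{R,Y}$ contains $\mathbb R^T$. If $\nu_Y(R)\ge c$, and $\delta_Y(T')\ge c$ for every nonempty $T'\subset T$, then*
$$\delta_Y(J)\ge\delta_Y(J\setminus T)+c.$$

*Proof.* Restrict all rows to $Y$. Let $L$ be the core of $N(J\setminus T)$. By Lemma 1, it spans $\mathbb R^H$, where $H$ is the set of columns it meets. Put $T'=T\setminus H$ and $I=R\cup N(T')$.

Then $I$ and $L$ are disjoint subsets of $N(J)$. The hypotheses give $\nu_Y(I)\ge|T'|+c$, whether or not $T'$ is empty. The row spaces of $I$ and $L$ both contain $\mathbb R^{T\cap H}$. Therefore
$$\nu_Y(N(J))\ge\nu_Y(L)+\nu_Y(I)+|T\cap H|\ge\nu_Y(N(J\setminus T))+|T|+c.$$
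Subtracting $|J|$ gives the claim. □

*Proof of Theorems 1 and 2.* Both necessity statements follow from Proposition 1.

For sufficiency, suppose that there is a collision and apply Proposition 2. Call $T_l$ *good* if all its nonempty subsets have surplus at least one. Under the hypotheses of Theorem 1, every $T_l$ is good. Under those of Theorem 2, at most two are not.

Remove $t-2$ good sets from $K$, one at a time. At each step, Lemma 2 applies with $R=R_l$ and $c=1$. The remaining set is nonempty, so its $\delta_Y$ is at least $d$. Using (5),
$$\delta_Y(K)\ge d+t-2\ge d+w,$$
which contradicts (3). □

## 3. Applications

Call a pattern *admissible* if its generic matrix has the recovery property. All counts below concern admissible patterns. They make no claim about specially tuned entries.

### 3.1. The sparsest designs

**Theorem 3.** *Let $k=n$ and $2n\le r<m$, and put $p=\lfloor(m-2n)/(m-r)\rfloor$. Write $n=b_1+\dots+b_p$ with nonnegative integers $b_l$ as equal as possible. The least size of an admissible pattern is*
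$$n(m-r+1)+b_1^2+\dots+b_p^2 .$$

*Proof.* For the construction, take a block with $b\ge1$ columns and $2b+d$ rows, in which column $j$ occupies rows $j,\dots,j+b+d$. A nonempty set $J$ of its columns meets at least $|J|+b+d$ rows, and these have rank at most $b$. So $\delta(J)\ge d$.

Place such blocks along the diagonal, one for each nonzero $b_l$. They use at most $2n+pd\le m$ rows; leave any other rows zero. Surplus is additive over the blocks, so Theorem 1 shows that the pattern is admissible. It has the stated size.

For the lower bound, take an admissible pattern and work with $Y=[n]$. For each column $j$, let $R_j$ be the core of $N(\{j\})$, and let $H_j$ be the set of columns it meets. By (2), $\nu_Y(R_j)\ge d+1$. In particular $j\in H_j$, and Lemma 1 gives
$$|N(\{j\})|\ge|R_j|\ge|H_j|+d+1.\tag{6}$$

Start with $J=[n]$. Choose a column $j\in J$ with the fewest nonzero entries, remove $T=H_j\cap J$ from $J$, and repeat until $J$ is empty. By Lemma 2 with $R=R_j$ and $c=d$, each step lowers the surplus by at least $d$. Since $A$ has rank $n$, we have $\delta([n])\le m-2n$, while $\delta(\varnothing)=0$. So there are at most $p$ steps.

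By (6) and the choice of $j$, each column of a removed set $T$ has at least $|T|+d+1$ nonzero entries. The pattern therefore has size at least $n(d+1)+\sum_T|T|^2$. Convexity finishes the proof. □

For $r=2n$ and $m=2n+1$, the minimum is $n(n+2)$. When no measurement is lost, linearly many entries suffice.

**Theorem 4.** *Let $n\ge3$ and $r=m=2n$. Arrange the columns in a cycle. For each edge of the cycle, take two rows that meet exactly its two ends. A generic matrix with this pattern, which has $4n$ nonzero entries, satisfies $\mathrm{hsp}(\mathcal S_{m,m},A)$.*

*Proof.* Let $J\subset Y$. Let $e$ count the edges with exactly one end in $J$, and let $\zeta(J)$ count the edges from $J$ to $[n]\setminus Y$. Then $|N(J)|=2|J|+e$, and these rows meet at most $|J|+e-\zeta(J)$ columns of $Y$. Hence $\delta_Y(J)\ge\zeta(J)\ge0$. Taking $Y=[n]$ gives (2).

Suppose that there is a collision, and apply Proposition 2. By (5), $t\ge3$, so each $T_l$ is a proper subset of the cycle and contains at most $|T_l|-1$ edges. Every row of $R_l$ belongs to an edge inside $T_l$ or to an edge from $T_l$ to $[n]\setminus Y$. Thus
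$$|R_l|\le2|T_l|-2+2\zeta(T_l).$$
Now (4) gives $w<\sum_l\zeta(T_l)\le\zeta(K)\le\delta_Y(K)$, which contradicts (3). □

**Remark 1.** Two entries per row cannot be reduced to one when $n\ge5$. With at most one entry per row, two columns of weight one allow a swap, and three columns of weight two reproduce Example 1. An admissible pattern of that kind therefore needs at least $3n-4>2n$ rows.

### 3.2. Sparse signals need heavy columns

**Corollary 1.** *Let $r<m$. In an admissible pattern, all but at most $m$ columns have at least $k+d+1$ nonzero entries. Conversely, a pattern is admissible if every column has exactly $s=k+d+1$ nonzero entries and any two columns share at most $s/3$ rows.*

*Proof.* Suppose $|N(\{j\})|\le k+d$. Then the minimum in (2) is less than $k$, so it equals the rank, and the rows of $N(\{j\})$ are dependent. By Lemma 1, $e_j$ lies in the row space of $A$. This happens for at most $m$ indices $j$.

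For the converse, one column meets $s$ rows, two meet at least $s+1$, and three or more meet at least $2s$. Hence $|N(J)|\ge|J|+k+d$ for $1\le|J|\le k$, which implies (2). □

In particular, when $n>m$ and $k$ is much larger than $\log n$, patterns with logarithmic column weight are not admissible, although they suffice for labeled compressed sensing.

### 3.3. Testing a pattern

Hall's condition can be tested in polynomial time. Its unlabeled counterpart cannot, unless $\mathrm P=\mathrm{NP}$.

**Corollary 2.** *Fix $d\ge1$ and let $k=n$. Deciding whether a pattern is admissible is coNP-complete.*

*Proof.* A set violating (2) can be checked by bipartite matching, so the problem is in coNP.

For hardness, we use the following NP-complete problem: given a graph properly colored with $q\ge4$ colors, decide whether it has a $q$-clique. (Clique reduces to it by taking $q$ copies of the vertex set.) Let the graph have $s$ edges, and put $\tau=\binom q2-q$. Take one column for each edge and one for each pair of colors. Take the following rows:

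- for each edge, one row meeting that edge and its color pair;
- for each vertex, one row meeting its incident edges;
- $s+\tau+d-1$ rows meeting all the edge columns;
- for each color pair, $n+d+1$ rows meeting that column alone.

If $J$ contains a color pair, then $N(J)$ has nullity at least $n+d$, so $\delta(J)\ge d$.

Otherwise, let the nonempty edge set $J$ cover $v$ vertices and $c$ color pairs. Then $|N(J)|=|J|+v+s+\tau+d-1$ and $\operatorname{rank}A_{N(J)}=s+c$. Therefore
$$\delta(J)=d-1+\tau-(c-v).$$
If $J$ uses $q'\ge2$ colors, then $c-v\le\binom{q'}2-q'\le\tau$. Equality holds throughout exactly when $J$ is the edge set of a $q$-clique. Thus (2) fails if and only if the graph has a $q$-clique. □

## Appendix A. Proof of Proposition 2

Step 2 differentiates a solution and pairs the result with a dependency. This device is familiar from spaces of matrices of bounded rank (Flanders, 1962) and from stresses in generic rigidity (Connelly, 2005).

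Let $x,x'$ be a collision. Let $X$, $X'$, $J$ be the supports of $x$, $x'$, $x-x'$, and put
$$W=X\cap X',\qquad N=N(J),\qquad P=N\setminus N(X),\qquad P'=N\setminus N(X').$$
By symmetry, assume $|P|\le|P'|$.

The vectors $Ax$ and $Ax'$ agree outside $N$, so $A_Nx$ and $A_Nx'$ share at least $|N|-d$ entries. Record each match as an arc $(i,i')$ with
$$a_i^\top x=a_{i'}^\top x',\tag{7}$$
and discard the arcs whose tail $i$ lies in $P$. This leaves a set $E$ of at least $|N|-|P|-d$ arcs, with distinct tails and distinct heads. Loops are allowed. Define
$$U=\{(u,u')\in\mathbb R^X\times\mathbb R^{X'}:u-u'\in\mathbb R^J\},$$
$$\Phi:U\to\mathbb R^E,\qquad\Phi(u,u')_{(i,i')}=a_i^\top u-a_{i'}^\top u'.$$
Let $\Omega=(\operatorname{im}\Phi)^\perp$ and $w=\dim\Omega$.

**Step 1: the bound (3).** Put $\rho=\operatorname{rank}A_{N,W}$. The map $\Phi$ factors through $(u,u')\mapsto(A_Nu,\,u-u')$. The latter map has rank at most $|J|+\rho$, because $u=u'$ forces $u\in\mathbb R^W$. It does not vanish at $(x,x')$, whereas $\Phi$ does. So $\operatorname{rank}\Phi\le|J|+\rho-1$, and
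$$|N|-|P|-|J|-\rho\le d+w-1.\tag{8}$$

Suppose first that $J\subset X$ or $J\subset X'$. Then $P$ or $P'$ is empty, so $P=\varnothing$. Let $Y$ be one of $X,X'$ that contains $J$, and let $K=J$. Since $\operatorname{rank}A_{N,Y}\ge\rho$, inequality (8) gives (3).

Otherwise, both $J\cap X$ and $J\cap X'$ are nonempty. Each $j\in X\setminus W$ lies in $J$ and satisfies $\nu_X(N(\{j\}))\ge1$ by (2). By Lemma 1, the row space of $A_{N,X}$ contains $e_j$. Hence
$$\operatorname{rank}A_{N,X}=\rho+|X\setminus W|.$$
The rows in $P$ vanish on $X$, and $N(J\cap X)\subset N\setminus P$. Monotonicity of nullity gives
$$\delta_X(J\cap X)\le|N|-|P|-\rho-|X\setminus W|-|J\cap X|.$$
The same holds with $X',P'$ in place of $X,P$. Moreover,
$$|X\setminus W|+|J\cap X'|=|J|=|X'\setminus W|+|J\cap X|.$$
Adding the two bounds, and using $|P|\le|P'|$ and (8), we obtain
$$\delta_X(J\cap X)+\delta_{X'}(J\cap X')\le2(d+w-1).$$

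In every case, then, (3) holds for some $Y\in\{X,X'\}$ and the nonempty set $K=J\cap Y$. Since $\delta_Y(K)\ge d$, it follows that $w\ge1$.

**Step 2: the blocks.** The space $\Omega$ has a basis with entries in $\mathbb Q(A)$. Let $\omega$ be a combination of this basis whose coefficients are algebraically independent over $\mathbb Q(A)$. The support of $\omega$ contains that of every element of $\Omega$, and
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(A,\omega)=|\Gamma|+w.\tag{9}$$
Write $\omega_i^+$ and $\omega_i^-$ for its values on the arcs leaving and entering $i$, taking the value zero if there is no such arc.

For $(i,j)\in\Gamma$, the pair $(\partial_{ij}x,\partial_{ij}x')$ lies in $U$. Apply $\partial_{ij}$ to the equations (7) and pair the result with $\omega$. The term $\Phi(\partial_{ij}x,\partial_{ij}x')$ drops out, leaving
$$\omega_i^+x_j=\omega_i^-x'_j\qquad\text{for all }(i,j)\in\Gamma.\tag{10}$$

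If $\omega_i^+\ne0$, then $i\in N\setminus P$. So row $i$ meets $X$, and (10) gives $\omega_i^-\neq0$. Following arcs backwards, we see that the support of $\omega$ is a nonempty union of disjoint directed cycles. Let $R$ be their vertex set.

For $i\in R$, define the *slope* $\lambda_i=\omega_i^+/\omega_i^-\ne0$. The slopes multiply to one around each cycle. By (10), $x'_j=\lambda_ix_j$ for every column $j$ met by row $i$. This row meets $J$, so $\lambda_i\ne1$. In particular, every cycle has length at least two.

Partition $R$ into classes $R_1,\dots,R_t$ of equal slope. Let $T_l$ be the set of columns of $X\cup X'$ met by $R_l$. For $j\in T_l$, both $x_j$ and $x'_j$ are nonzero, and their ratio is the slope of the class. The sets $T_l$ are therefore nonempty, pairwise disjoint, and contained in $J\cap W\subset K$. Also $R_l\subset N(T_l)$.

Put $T=\bigcup_lT_l$. Then $\mathbb R^T\times\mathbb R^T\subset U$. Pairing $\omega$ with $\Phi(e_j,0)$ gives
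$$\sum_{i\in R_l}\omega_i^+a_{ij}=0\qquad(j\in T_l).\tag{11}$$
Thus each $R_l$ is $Y$-cyclic, and $|R_l|\ge2$.

**Step 3: the bound (4).** For each column of $T$, relation (11) expresses one of its entries through $\omega$ and its other entries. Comparing with (9) gives
$$w+|T|\le\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\omega).$$

Order the cycles arbitrarily. For a cycle $C$, let $\ell_C$ be its length, and let $s_C$ be the number of slope values that appear on it for the first time. The values of $\omega$ on $C$ are determined by one of them together with the slopes. If $s_C\ge1$, the product relation makes one new slope algebraic over the other new slopes and the earlier ones. Hence $C$ raises the transcendence degree by at most
$$\max\{1,s_C\}\le\tfrac12(\ell_C+s_C),\tag{12}$$
where we used $\ell_C\ge2$ and $\ell_C\ge s_C$. Since $\sum_C\ell_C=|R|$ and $\sum_Cs_C=t$, we conclude that
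$$2w\le|R|-2|T|+t.\tag{13}$$
This is (4).

**Step 4: the bound (5).** Let $\Phi_R:\mathbb R^T\times\mathbb R^T\to\mathbb R^{|R|}$ consist of the coordinates of $\Phi$ on the arcs of the cycles. On $U$, these coordinates depend only on the entries indexed by $T$. All of $\Omega$ is supported on these arcs, so $\Omega=(\operatorname{im}\Phi_R)^\perp$.

Put $\kappa=\dim\ker\Phi_R$. Then $w=|R|-2|T|+\kappa$, and (13) becomes
$$w+\kappa\le t.\tag{14}$$
The kernel contains $(x_T,x'_T)\ne0$. Hence $\kappa\ge1$ and $t\ge2$.

Suppose that every cycle has length two. Then $(x'_T,x_T)$ also lies in the kernel. It is not proportional to $(x_T,x'_T)$, because there are at least two slopes. So $\kappa\ge2$, and (14) gives (5).

Otherwise, choose a cycle $C$ of length at least three and place it last in the order. Every slope occurs at two or more vertices, so $s_C<\ell_C$. Then (12) is strict for $C$, and so (14) is strict. Together with $\kappa\ge1$, this gives (5). □
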